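# CHANGE POINT ESTIMATION WITHOUT SMOOTHNESS WHEN KNOWN LEVELS SEPARATE THE MEANS

Claude

*Autonomous unpublished manuscript*

Short Title: Least Favorable Change Point Models

## Abstract

Independent normal observations with unit variance have means at most $\theta_0$ before an unknown change point and at least $\theta_1>\theta_0$ after it. The two levels are known, and the means are otherwise arbitrary. We prove that the step function is least favorable. For every convex loss that has polynomial growth and vanishes only at zero, the Pitman estimate designed for the step function has risk no larger than its limiting parametric risk, at every sample size and for every such sequence of means. The nonparametric and parametric minimax risks therefore have the same limit. The absolute error of the step model maximum likelihood estimate is stochastically bounded by that of Hinkley's limit law.

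For general distributions the risk bound holds, for nonconvex losses as well, if the evidence strengthens monotonically away from the change. This covers Huber's least favorable pairs when each segment is identically distributed. Without monotonicity the bound can fail, but under quadratic loss it holds to first order for sufficiently small bounded log likelihood ratios. This gives the sharp minimax constant for binary responses under Massart's margin condition, as the margin tends to zero.

*AMS subject classifications.* Primary 62C20; secondary 62G05, 62G35.
*Key words and phrases.* Change point, least favorable distribution, margin condition, Pitman estimate.

## 1 Introduction

Suppose $Y_i=f_i+\epsilon_i$ for $1\le i\le n$, with nonrandom means $f_i$ and independent $N(0,1)$ errors. We wish to estimate the index $\tau\in\{1,\ldots,n+1\}$ at which the means change. When $f$ is a step function with jump $\Delta$, Hinkley (1970) showed that the error of the maximum likelihood estimate converges in law to the maximizer $L_\Delta$ of a two sided random walk. Loader (1996) obtained the same limit for an unknown mean function that is Lipschitz on each side of the change. Following Ritov (1990), he also suggested replacing the maximizer by a weighted average when the loss is quadratic.

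Smoothness has two roles in Loader's argument. It allows the levels on the two sides to be estimated, and it makes $f$ almost a step function near $\tau$. We show that the second role is not needed for parametric accuracy. Our only assumption on the means is that, for known $\theta_0<\theta_1$,

$$f_i\le\theta_0\ \text{ for } i<\tau,\qquad f_i\ge\theta_1\ \text{ for } i\ge\tau. \tag{1}$$

Write $\Delta=\theta_1-\theta_0$. The means may be unbounded and may vary in any way from one observation to the next.

We define the estimates for a general pair of distinct, mutually absolutely continuous laws $P$ and $Q$. In the *step model* the observations are independent, with law $P$ before $\tau$ and law $Q$ from $\tau$ on. Fix a finite version $x(\cdot)$ of $\log dQ/dP$ and put

$$X_i=x(Y_i),\qquad S_t=X_t+\cdots+X_n,\qquad S_{n+1}=0.$$

Let $X_P$ and $X_Q$ denote $x(Y)$ under $P$ and $Q$. Let $(Z_k)_{k\in\mathbb Z}$ have $Z_0=0$ and independent increments, with $Z_{k+1}-Z_k$ distributed as $-X_Q$ and $Z_{-k-1}-Z_{-k}$ as $X_P$ for $k\ge0$. In the step model this walk describes $S_{\tau+k}-S_\tau$.

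For problem (1) we take $P=N(\theta_0,1)$ and $Q=N(\theta_1,1)$. Then $x(y)=\Delta\{y-(\theta_0+\theta_1)/2\}$, the outward increments of $Z$ are $N(-\Delta^2/2,\Delta^2)$, and $L_\Delta$ is the maximizer of $Z$.

A *loss* is a lower semicontinuous function $\ell$ with $\ell(0)=0$ that is nonincreasing on $(-\infty,0]$, nondecreasing on $[0,\infty)$ and bounded by a polynomial. A *convex loss* is in addition convex and positive away from $0$. The *center* of finitely many nonnegative weights $\omega_s$ is the smallest minimizer of $\sum_s\omega_s\ell(d-s)$ over $d$ in the convex hull of $\{s:\omega_s>0\}$. It also minimizes this sum over all real $d$.

The Pitman estimate $\tilde\tau$ is the center of the weights $e^{S_t}$, $1\le t\le n+1$. For quadratic loss it is $\sum te^{S_t}/\sum e^{S_t}$. In the step model it is the Bayes estimate for the uniform prior, and its Bayes risk converges to

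$$R=E\left[\inf_d\frac{\sum_k\ell(d-k)e^{Z_k}}{\sum_ke^{Z_k}}\right].$$

This is the parametric efficiency bound.

**Theorem 1** *Let the errors be normal and let $\ell$ be a convex loss. For every $n$, every $\tau$ and every $f$ satisfying (1),*

$$E\,\ell(\tilde\tau-\tau)\le R. \tag{2}$$

*For fixed $\Delta$ and $\ell$, with the infimum taken over all estimates,*

$$R-O\Big(\frac{\log n}{n}\Big)\le\inf_T\ \sup_{\tau,f}E\,\ell(T-\tau)\le R. \tag{3}$$

Thus the $n$ nuisance parameters cost nothing in limiting minimax risk. The upper bound has no remainder term, and $\tau$ may be at or near an end of the sample.

The theorem extends at once to $N(f_i,I)$ vectors whose means lie in one known convex set before the change and in another after it. If the distance $\Delta>0$ between the sets is attained, projection on the line through a closest pair gives (1), and the projection is sufficient for that pair.

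Next, let $\hat\tau$ maximize $S_t$. Hinkley's limit law becomes a finite sample bound.

**Theorem 2** *Let the errors be normal. For every $n$, every $\tau$ and every $f$ satisfying (1),*

$$P(|\hat\tau-\tau|>m)\le P(|L_\Delta|>m),\qquad m=0,1,2,\ldots.$$

*The minimax probability of not recovering $\tau$ exactly converges to $P(L_\Delta\ne0)$.*

In particular, the intervals $\hat\tau\pm m$ calibrated by Hinkley's distribution have at least their nominal coverage throughout the class (1).

We turn to other distributions, writing $\preceq$ for stochastic order. A pair $P\in\mathcal P$, $Q\in\mathcal Q$ is *least favorable* for the classes $\mathcal P$ and $\mathcal Q$ if $x(Y)\preceq X_P$ under every law in $\mathcal P$ and $X_Q\preceq x(Y)$ under every law in $\mathcal Q$. Huber (1965) found such pairs for contamination and total variation neighborhoods; see also Huber and Strassen (1973).

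**Theorem 3** *Let $\ell$ be any loss. Then (2) holds whenever the observations are independent and*

$$X_1\preceq\cdots\preceq X_{\tau-1}\preceq X_P,\qquad X_Q\preceq X_\tau\preceq\cdots\preceq X_n. \tag{4}$$

*In particular, suppose $(P,Q)$ is least favorable, and the observations have a common unknown law in $\mathcal P$ before the change and a common unknown law in $\mathcal Q$ after it. Then the minimax risk satisfies the bounds in (3). Moreover, for every $n$ and every positive prior on $\tau$, the step model Bayes estimate minimizes the supremum over $\mathcal P\times\mathcal Q$ of the prior average of the risk.*

The loss $\ell(u)=I(|u|>m)$ is allowed here, so Theorem 3 includes confidence intervals of fixed width. It applies to normal means satisfying (1) when they are nondecreasing.

An example in Section 2 shows that (4) cannot in general be weakened to

$$X_i\preceq X_P\ \text{ for } i<\tau,\qquad X_Q\preceq X_i\ \text{ for } i\ge\tau. \tag{5}$$

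For weak signals, however, (5) is enough to first order. Let $\kappa=-\log\int\sqrt{dP\,dQ}$.

**Theorem 4** *Let $\ell(u)=u^2$. Consider a sequence of pairs $(P,Q)$ with $|x(\cdot)|\le\lambda$, where $\lambda\to0$ and $\lambda\log(1/\kappa)\to0$. Uniformly over $n$, $\tau$ and independent observations satisfying (5),*

$$E(\tilde\tau-\tau)^2\le(1+o(1))R.$$

*In particular, suppose $Y_i=\pm1$, with $EY_i\le-h$ for $i<\tau$ and $EY_i\ge h$ for $i\ge\tau$. As $n\to\infty$ and then $h\to0$, the minimax mean squared error is $(1+o(1))\zeta(3)h^{-4}$, where $\zeta$ is Riemann's zeta function.*

The proof also shows that the quadratic bound in Theorem 1 satisfies $R\sim16\zeta(3)\Delta^{-4}$ as $\Delta\to0$.

## 2 Comparisons

Our assumptions and those of Loader (1996) are not nested. He estimates the levels and needs smoothness, while we take the levels as given and need none. Some information of one kind or the other is necessary: if both the means and the levels are unrestricted, every step of a staircase qualifies as the change point.

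Sharp constants have been available for models that are locally step models. Ibragimov and Has'minskii (1981) proved the efficiency of Bayes estimates. For a change in the drift of Brownian motion, Rubin and Song (1995) evaluated the quadratic bound as $16\zeta(3)$, against $26$ for maximum likelihood; Dachian (2010) reviews these calculations. Ritov (1990) attained the bound asymptotically when each segment has one unknown distribution. Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) give finite sample localization bounds of optimal order for piecewise constant means.

Separation conditions like (1) appear in edge estimation (Korostelev and Tsybakov, 1993) and in classification (Massart and Nédélec, 2006). Li and Yu (2021) study change points under contamination. These works concern rates of convergence. We know of no earlier determination of the minimax constant under (1).

The closest results in form are those of Huber (1965, 1968) on robust tests and confidence limits, and of Unnikrishnan, Veeravalli and Meyn (2011) on sequential change detection. Their arguments use the monotonicity of each type of error in the likelihood ratios. The same argument gives the case $m=0$ of Theorem 2.

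Estimation error has no such monotonicity. Lowering a mean before the change pushes $\tilde\tau$ to the right, even when it is already too large. To see the effect, define

$$\eta=\frac{\sum_kke^{Z_k}}{\sum_ke^{Z_k}},\qquad \eta_\pm=\frac{\sum_{k\ge0}ke^{Z_{\pm k}}}{\sum_{k\ge0}e^{Z_{\pm k}}}.$$

In a long sample from the normal step model, the error of the quadratic Pitman estimate is $\eta$. Sending $f_{\tau-1}$ to $-\infty$ changes it to $\eta_+$, and sending $f_\tau$ to $+\infty$ changes it to $-\eta_-$. Since $|\eta|<\max(\eta_+,\eta_-)$, Theorem 1 would be false if $f$ could depend on the errors. Moitra, Perry and Wein (2016) found a related harmful effect of apparently helpful changes in community detection.

**An example satisfying (5) but not (2).** Take quadratic loss and $0<c<b$. Let $Q$ put masses $\frac12,\ \varepsilon,\ \varepsilon e^{-c},\ \frac12e^{-b}$ at $b,\ c,\ -c,\ -b$, and the remaining mass at $0$. Let $P$ be its reflection, so that $x(y)=y$. Alter the step model only in the law of $Y_\tau$, by moving the mass at $c$ to $b$. Then (5) holds. As $\tau$ and $n-\tau$ grow, the risk tends to

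$$R+\varepsilon\{r(b)-r(c)\},\qquad r(z)=E(\eta^2\mid Z_1=-z).$$

Now let $\varepsilon\to0$ and $b\to\infty$. The increments of $Z$ tend to $0$ or $-\infty$ with equal probabilities, and $\kappa\to\log2$. The bound $E(e^{Z_k/2}\mid Z_1=-z)\le e^{-\kappa(|k|-1)}$ for $z\ge0$ controls the tails of the sums and the moments of $\eta$ uniformly. Hence $r(c)\to r_0(e^{-c})$ and $r(b)\to r_0(0)$, where

$$r_0(y)=E\left[\frac{yH(H+1)-G(G+1)}{2(G+1+yH)}\right]^2$$

and $G$, $H-1$ are independent geometric variables on $\{0,1,\ldots\}$ with parameter $\frac12$. At $y=0$ the ratio equals $-G/2$ and has positive derivative, so $r_0'(0)<0$. For large $c$, followed by small $\varepsilon$ and large $b$, the risk therefore exceeds $R$.

Our proofs rest on a deterministic inequality, Lemma 1 below. Its special case $W(t,s)=I(s\le t)$ is the "be the leader" inequality of online learning; see Kalai and Vempala (2005). The hypothesis on $W$ is a nonsymmetric form of the Robinson property used in seriation. The monotone likelihood ratio steps in Lemma 1(b) and Theorem 2 are standard (Karlin, 1968). The main new step is the reflection argument in Lemma 1(a), which needs no likelihood ratio ordering and so allows oscillating means. We have not determined whether Theorem 1 extends to nonconvex losses other than $0$–$1$ loss.

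## 3 Proofs

We state three lemmas, deduce the theorems, and then prove the lemmas.

**Lemma 1** *Let $p_s>0$ for $s$ in a finite interval of integers. Let $W\ge0$ satisfy $W(t,t)=1$ and*

$$W(t,s)\le W(t',s')\quad\text{whenever } t\le t'\le s'\le s\ \text{ or }\ s\le s'\le t'\le t. \tag{6}$$

*Let $d_t$ be the center of the weights $W(t,s)p_s$. Assume that either*

*(a) $\ell$ is a convex loss, or*

*(b) $\ell$ is any loss, and $W(t',s)W(t,s')\le W(t,s)W(t',s')$ for all $t<t'$ and $s<s'$.*

*Then*

$$\sum_tp_t\,\ell(d_t-t)\le\inf_d\sum_sp_s\,\ell(d-s). \tag{7}$$

Call $(w_k)_{k\in\mathbb Z}$ a *damping sequence* if $w_0=1$, $w_k\ge0$, and $w_k$ is nonincreasing as $k$ moves away from $0$ in either direction. Call random variables $(\xi_j)_{j\in\mathbb Z}$ an *ordered profile* if

$$\cdots\preceq\xi_{-2}\preceq\xi_{-1}\preceq X_P,\qquad X_Q\preceq\xi_0\preceq\xi_1\preceq\cdots.$$

Let $B(\pi)$ be the Bayes risk in the step model for a prior $\pi$. Write $B_n$ for its value with $n$ observations and the uniform prior.

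**Lemma 2** *Fix an ordered profile, a damping sequence and a positive prior $\pi$ on $\{1,\ldots,N+1\}$. Suppose $\ell$ is a convex loss, or $w$ takes only the values $0$ and $1$. Under $E_t$, let $X_1,\ldots,X_N$ be independent, with $X_i$ distributed as $\xi_{i-t}$. Let $D_t$ be the center of the weights $\pi_sw_{s-t}e^{S_s}$. Then*

$$\sum_t\pi_tE_t\,\ell(D_t-t)\le B(\pi).$$

**Lemma 3** *For every loss, $R<\infty$ and $B_n=R+O(n^{-1}\log n)$. For quadratic loss, $R=E\eta^2$.*

We use these lemmas as follows. Suppose, in Lemma 2, that $w_k=0$ for $|k|>n$ and $\pi$ is uniform. For $n<t\le N+1-n$ the law of $D_t-t$ does not depend on $t$ or $N$. If $D$ has this law, then

$$\frac{N+1-2n}{N+1}\,E\,\ell(D)\le B_N.$$

Letting $N\to\infty$ gives

$$E\,\ell(D)\le R. \tag{8}$$

When the profile is that of the step model, $D$ is the center of the weights $w_ke^{Z_k}$.

**Proof of Theorem 1:** We can write $S_{\tau+k}-S_\tau=Z_k-c_k$, where for $k\ge0$

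$$c_k=\Delta\sum_{i=\tau}^{\tau+k-1}(f_i-\theta_1),\qquad c_{-k}=\Delta\sum_{i=\tau-k}^{\tau-1}(\theta_0-f_i).$$

Set $c_k=\infty$ when $\tau+k\notin\{1,\ldots,n+1\}$. By (1), $w_k=e^{-c_k}$ is a damping sequence. The error $\tilde\tau-\tau$ is the center of the weights $w_ke^{Z_k}$, so (8) gives (2).

The class (1) contains the step model, so the maximum risk of every estimate is at least $B_n$. Lemma 3 now gives (3). □

**Proof of Theorem 2:** With $c_k$ as above, the event $|\hat\tau-\tau|>m$ is almost surely the event

$$\max_{|k|>m}(Z_k-c_k)>\max_{|k|\le m}(Z_k-c_k).$$

By the symmetry of $Z$ we may assume $c_{-m}\le c_m$. We may also assume $c_{-m}<\infty$, since otherwise the event is empty.

Replace $c_k$ by $c_m$ for all $k\ge1$ and by $c_{-m}$ for all $k\le0$. This cannot decrease $c_k$ for $|k|\le m$ or increase it for $|k|>m$, so it enlarges the event. It remains to study the maximizer $J$ of $Z_k-\gamma I(k\ge1)$, where $\gamma=c_m-c_{-m}\in[0,\infty]$.

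Let $M_\pm$ and $T_\pm$ be the maximum and the maximizer of $(Z_{\pm k})_{k\ge0}$. The pairs $(M_+,T_+)$ and $(M_-,T_-)$ are independent and identically distributed. We have $J=T_+$ if $M_+-\gamma>M_-$, and $J=-T_-$ otherwise. Put $H(z)=P(T_+>m\mid M_+=z)$. If $H$ is nondecreasing, conditioning on $(M_+,M_-)$ gives

$$P(|J|>m)\le EH(\max(M_+,M_-))=P(|L_\Delta|>m).$$

To check that $H$ is nondecreasing, note first that $H(0)=0$. Let $g$ be the $N(-\Delta^2/2,\Delta^2)$ density. Reversing the first $j$ increments shows that, for $z>0$,

$$P(T_+=j,\ M_+\in dz)=P(M_+=0)\,u_j(z)\,dz,$$

where

$$u_1=g,\qquad u_{j+1}(z)=\int_0^\infty u_j(y)g(z-y)\,dy.$$

Since $g(z-y)/g(z)$ increases in $z$ for $y>0$, the ratio $u_2/u_1$ is nondecreasing. Also, $u_{j+2}(z)/u_{j+1}(z)$ is the mean of $u_{j+1}(y)/u_j(y)$ under the density proportional to $u_j(y)g(z-y)$ on $y>0$. These densities increase with $z$ in likelihood ratio order. By induction every ratio $u_{j+1}/u_j$ is nondecreasing. Thus the law of $T_+$ given $M_+=z$ increases stochastically with $z$, as required.

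Finally, $\hat\tau$ is the Bayes estimate for $0$–$1$ loss and the uniform prior in the step model. There $\hat\tau-\tau=L_\Delta$ whenever $1\le\tau+L_\Delta\le n+1$, so its Bayes risk tends to $P(L_\Delta\ne0)$. This matches the upper bound for $m=0$. □

**Proof of Theorem 3:** Let $\xi_j$ have the law of $X_{\tau+j}$. Extend this to an ordered profile by repeating the last law on each side, using $X_P$ or $X_Q$ if a side is empty. Take $w_k=I(1\le\tau+k\le n+1)$. Then (8) gives (2), and $B_n$ gives the minimax lower bound.

For the last assertion apply Lemma 2 with $N=n$, $w\equiv1$ and a profile that is constant on each side. The prior average of the risk of the Bayes estimate is at most $B(\pi)$ for every pair of laws in $\mathcal P\times\mathcal Q$. At $(P,Q)$ no estimate has a smaller average. □

**Proof of Theorem 4:** We begin with bounds that hold for every pair $(P,Q)$. On each side of $0$, $e^{Z_k/2+\kappa|k|}$ is a martingale with mean one. The maximal inequality gives

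$$P\big(e^{Z_k}\le M^2e^{-2\kappa|k|}\text{ for all }k\big)\ge1-2/M. \tag{9}$$

It also gives $P(|\hat\tau-\tau|>v)\le2e^{-\kappa v}$ in the step model. Hence the constant $R$ for the loss $u^4$ is at most $48\kappa^{-4}$.

Apply (8) with this loss and $w_k=I(0\le k\le n)$. The center $d$ satisfies $Ed^4\le48\kappa^{-4}$. With normalized weights $\omega_k$, it also satisfies

$$\sum\omega_k(k-d)_+^3=\sum\omega_k(d-k)_+^3\le d^3,$$

so that $\sum k\omega_k\le2d$. Let $n\to\infty$ and repeat the argument on the left. For $\eta_*=\eta_++\eta_-$ and an absolute constant $C$, we obtain

$$E\eta_*^4\le C\kappa^{-4}. \tag{10}$$

Multiplying weights on $\{0,1,\ldots\}$ by a nonincreasing sequence cannot increase their mean. So for every damping sequence, random or not,

$$\frac{\sum|k|w_ke^{Z_k}}{\sum w_ke^{Z_k}}\le\eta_*. \tag{11}$$

Return to quadratic loss. The step model risks of any estimate at $t$ and $t+m$ add up to at least

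$$\frac{m^2}2\int\min(dP^m,dQ^m)\ge\frac{m^2}4e^{-2\kappa m}.$$

Averaging over $t$ with $m=\lceil1/\kappa\rceil$ shows that, for $\kappa\le1$,

$$R\ge e^{-4}\kappa^{-2}/8. \tag{12}$$

Now assume (5). Couple each $X_i$, independently over $i$, with a step model variable $X_i^0$ such that $X_i\le X_i^0$ for $i<\tau$ and $X_i\ge X_i^0$ for $i\ge\tau$. Then $S_{\tau+k}-S_\tau=Z_k-A_k$, where $A_k$ is a sum of $|k|$ independent variables with values in $[0,2\lambda]$.

Put $v_k=e^{-A_k}$ and $w_k=e^{-EA_k}$, with both set to zero outside the sample. Let $T$ and $\bar T$ be the means of $k$ under the weights $v_ke^{Z_k}$ and $w_ke^{Z_k}$. Then $T=\tilde\tau-\tau$. Since $w$ is nonrandom, (8) gives $E\bar T^2\le R$.

Let $K=2\log(1/\kappa)$ and $\delta=(\lambda K)^{1/4}$, so that $\delta\to0$. On each side, stop at the first index for which $EA_k\ge K$, or at the end of the sample. At that index $\operatorname{var}A_k\le2\lambda(K+2\lambda)$. By Kolmogorov's inequality, $|A_k-EA_k|\le\delta$ up to both stopping indices, with probability tending uniformly to one. On this event, using monotonicity beyond the stopping indices,

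$$|v_k-w_k|\le(e^\delta-1)w_k+e^\delta\kappa^2\quad\text{for all }k.$$

In the identity

$$T-\bar T=\frac{\sum(k-T)(v_k-w_k)e^{Z_k}}{\sum w_ke^{Z_k}}$$

the denominator is at least one. By (11), on the same event,

$$|T-\bar T|\le2\eta_*\Big(e^\delta-1+e^\delta\kappa^2\sum_ke^{Z_k}\Big).$$

The factor in parentheses tends to zero in probability by (9). Also $|T-\bar T|\le2\eta_*$ always. Thus (10) and the Cauchy–Schwarz inequality give $E(T-\bar T)^2=o(\kappa^{-2})$ uniformly. By (12), $ET^2\le(1+o(1))R$.

For binary responses, let $P$ and $Q$ have means $-h$ and $h$. Then $x(y)=\lambda y$ and (5) holds, with

$$\lambda=\log\frac{1+h}{1-h}\sim2h,\qquad\kappa\sim\lambda^2/8.$$

By the bound just proved and Lemma 3, all limit points of the minimax risk as $n\to\infty$ lie between $R$ and $(1+o(1))R$.

It remains to evaluate $R$. By Donsker's theorem, $Z_{\lfloor u/\lambda^2\rfloor}$ converges in law on compact sets to $\mathbb B(u)-|u|/2$, where $\mathbb B$ is two sided Brownian motion. With the tails controlled by (9),

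$$\lambda^2\eta\xrightarrow{\mathcal L}\frac{\int ue^{\mathbb B(u)-|u|/2}\,du}{\int e^{\mathbb B(u)-|u|/2}\,du}.$$

Rubin and Song (1995) proved that this limit has second moment $16\zeta(3)$. Second moments converge by (10) and (11). Therefore $R=E\eta^2\sim16\zeta(3)\lambda^{-4}\sim\zeta(3)h^{-4}$. This last paragraph applies equally to the normal walk, with $\Delta$ in place of $\lambda$. □

**Proof of Lemma 1(a):** Let $\psi$ be the right derivative of $\ell$. Fix a noninteger $u$ and put

$$q_s=p_s|\psi(u-s)|,\qquad q_-=\sum_{s<u}q_s,\qquad q_+=\sum_{s>u}q_s,$$

$$g(t)=\sum_{s>u}W(t,s)q_s-\sum_{s<u}W(t,s)q_s.$$

The convex function minimized by $d_t$ has right derivative $-g(t)$ at $u$. Hence $d_t>u$ if and only if $g(t)>0$. Call $t$ *misplaced* if $t<u$ and $g(t)>0$, or if $t>u$ and $g(t)\le0$.

Since $\ell(d-t)$ is the integral of $|\psi(u-t)|$ over $u$ between $t$ and $d$, the left side of (7) equals

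$$\int\sum_{t\text{ misplaced}}q_t\,du.$$

For any fixed $d$, the same representation gives

$$\sum_sp_s\ell(d-s)=\int\{q_-I(u<d)+q_+I(u\ge d)\}\,du\ge\int\min(q_-,q_+)\,du.$$

It therefore suffices to show, for each $u$, that

$$\sum_{t\text{ misplaced}}q_t\le\min(q_-,q_+). \tag{13}$$

Divide $(-q_-,q_+)$ into consecutive intervals of lengths $q_s$, in the order of $s$, so that the indices below $u$ fill the negative part. Let $s(y)$ be the index of the interval containing $y$. We ignore the finitely many endpoints and their reflections. Define $K(z,y)=W(s(z),s(y))$, and set $K(z,y)=0$ for $y\notin(-q_-,q_+)$. Then

$$G(z):=g(s(z))=\int\operatorname{sgn}(y)K(z,y)\,dy.$$

We compare the points $-r$ and $r$. If $0<r<q_-$, then $K(-r,y)$ is nonincreasing in $y>-r$ by (6). The contribution of $(-r,r)$ to $G(-r)$ is therefore at most zero, and

$$G(-r)\le\int_r^\infty K(-r,y)\,dy-\int_{-\infty}^{-r}K(-r,y)\,dy. \tag{14}$$

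In the same way, if $0<r<q_+$,

$$G(r)\ge\int_r^\infty K(r,y)\,dy-\int_{-\infty}^{-r}K(r,y)\,dy. \tag{15}$$

There are three cases.

1. Suppose $r<\min(q_-,q_+)$. By (6), $K(-r,y)\le K(r,y)$ for $y>r$, and $K(-r,y)\ge K(r,y)$ for $y<-r$. So (14) and (15) give $G(-r)\le G(r)$. At most one of $s(-r)$ and $s(r)$ is misplaced.

2. Suppose $q_+\le r<q_-$. The first integral in (14) vanishes. So $G(-r)\le0$, and $s(-r)$ is not misplaced.

3. Suppose $q_-\le r<q_+$. The second integral in (15) vanishes, and the first is positive because $K(r,y)=1$ for $y$ near $r$. So $s(r)$ is not misplaced.

Integrating over $r$ proves (13). □

**Proof of Lemma 1(b):** For $a<b$ put $\delta_s=p_s\{\ell(a-s)-\ell(b-s)\}$. The expression in braces is nonpositive for $s\le a$, nondecreasing on $[a,b]$ and nonnegative for $s\ge b$. Thus all negative terms $\delta_s$ precede all positive ones. By (6), the support of row $t$ of $W$ is an interval containing $t$, and both its endpoints are nondecreasing in $t$.

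We first show that $d_t$ is nondecreasing. Suppose that $t<t'$ but $a=d_{t'}<b=d_t$. Write

$$U_t=\sum_sW(t,s)(\delta_s)_+,\qquad V_t=\sum_sW(t,s)(-\delta_s)_+.$$

The point $a$ lies in the convex hull of the support of row $t$, on which $b$ is the smallest minimizer. Hence $U_t>V_t$. Some $s$ in that support has $\delta_s>0$. It satisfies $s>a$, so it is also in the support of row $t'$. As $a$ is a minimizer for row $t'$, we have $V_{t'}\ge U_{t'}>0$. Hypothesis (b) now gives

$$V_{t'}U_t\le V_tU_{t'}\le V_tV_{t'},$$

which contradicts $U_t>V_t$.

Next we show that if $b=d_t$ and $a<b$, then

$$\sum_{s\ge t}\delta_s\ge0. \tag{16}$$

This is clear if no term of the sum is negative. Otherwise let $\sigma\ge t$ be the last index with $\delta_\sigma<0$. Then $\sigma<b$, so $W(t,\sigma)>0$, and (16) follows from

$$0\le\sum_sW(t,s)\delta_s\le\sum_{s\ge t}W(t,s)\delta_s\le W(t,\sigma)\sum_{s\ge t}\delta_s.$$

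Now fix $d$. The indices with $d_t>d$, if there are any, form a set $\{t\ge t_0\}$. Apply (16) at each of them, taking $a=d$ for $t=t_0$ and $a=d_{t-1}$ for $t>t_0$. If $a=b$ the inequality is trivial. The sum over $t$ telescopes to

$$\sum_{s\ge t_0}p_s\{\ell(d-s)-\ell(d_s-s)\}\ge0.$$

The proof of (16) used only that $d_t$ is a minimizer lying in the convex hull of the support, so its mirror image also holds. This gives the corresponding inequality for the indices with $d_t\le d$. Adding the two proves (7). □

**Proof of Lemma 2:** Draw $\tau$ from $\pi$, and draw $X_1^0,\ldots,X_N^0$ from the step model. Let $V_1,\ldots,V_N$ be independent uniform variables, independent of these. With $F_Q$ the distribution function of $X_Q$, put

$$U_i^Q=F_Q(X_i^0-)+V_i\{F_Q(X_i^0)-F_Q(X_i^0-)\}.$$

Under $Q$ this variable is uniform on $(0,1)$, and $F_Q^{-1}(U_i^Q)=X_i^0$ almost surely. Since $P$ and $Q$ are equivalent, this identity and $0<U_i^Q<1$ also hold almost surely under $P$. Define $U_i^P$ in the same way.

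Let $F_j$ be the distribution function of $\xi_j$. For every candidate $t$ define

$$X_i^t=F_{i-t}^{-1}(U_i^Q)\ \text{ for } i\ge t,\qquad X_i^t=F_{i-t}^{-1}(U_i^P)\ \text{ for } i<t.$$

Given $\tau=t$, the vector $X^t$ has the law specified in the lemma. Because the profile is ordered, almost surely $X_i^t\ge X_i^0$ for $i\ge t$, $X_i^t\le X_i^0$ for $i<t$, and $X_i^t$ is nonincreasing in $t$.

Let $S_s^t=\sum_{i\ge s}X_i^t$. The posterior probabilities of $\tau$ given $(X^0,V)$ are $p_s\propto\pi_se^{S_s^0}$. Set

$$W(t,s)=w_{s-t}\exp\Big(-\sum_{\min(s,t)\le i<\max(s,t)}|X_i^t-X_i^0|\Big).$$

For each $t$, the weights $\pi_sw_{s-t}e^{S_s^t}$ are proportional to $W(t,s)p_s$. So $D_t$, computed from $X^t$, is the center $d_t$ of Lemma 1.

We verify (6). If $t\le t'\le s'\le s$, then $w_{s-t}\le w_{s'-t'}$. The sum defining $W(t,s)$ contains every index $i$ of the sum defining $W(t',s')$, and for those indices $X_i^t\ge X_i^{t'}\ge X_i^0$. Hence $W(t,s)\le W(t',s')$. The other case is symmetric. Thus Lemma 1(a) applies for convex losses.

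If $w$ takes only the values $0$ and $1$, it is the indicator of an interval, and the kernel $w_{s-t}$ satisfies the inequality in Lemma 1(b). So does the kernel $e^{S_s^t}$, because for $s<s'$ the difference $S_{s'}^t-S_s^t=-\sum_{s\le i<s'}X_i^t$ is nondecreasing in $t$. The inequality is preserved by products and by positive row and column factors, so it holds for $W$.

In either case, conditioning on $(X^0,V)$ and applying Lemma 1 gives

$$\sum_t\pi_tE_t\ell(D_t-t)=E\sum_tp_t\ell(d_t-t)\le E\inf_d\sum_sp_s\ell(d-s)=B(\pi).\qquad\square$$

**Proof of Lemma 3:** For an interval $I$ of integers containing $0$, let

$$\rho(I)=\inf_d\frac{\sum_{k\in I}\ell(d-k)e^{Z_k}}{\sum_{k\in I}e^{Z_k}}.$$

Then $R=E\rho(\mathbb Z)$, and $B_n$ is the average of $E\rho(I_t)$ over the intervals $I_t=[1-t,n+1-t]$, $1\le t\le n+1$.

Put $m_k=\min(1,e^{Z_k})$. Each normalized weight is at most $m_k$, and $Em_k^2\le Ee^{Z_k/2}=e^{-\kappa|k|}$. Hence

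$$\rho(I)\le\Xi:=\sum_k\ell(-k)m_k,\qquad E\Xi^2<\infty.$$

Dropping the terms outside $I_t$ from the numerator of $\rho(\mathbb Z)$ gives the first of the following inequalities. Inserting the minimizer for $I_t$ gives the second:

$$-\Xi\sum_{k\notin I_t}m_k\le\rho(\mathbb Z)-\rho(I_t)\le\sum_{k\notin I_t}m_k\sup_{|d|\le n}\ell(d-k).$$

If $I_t\supset[-C\log n,C\log n]$ with $C$ large enough, both outer expressions have expectation $O(1/n)$, since $\ell$ has polynomial growth. For the remaining $O(\log n)$ values of $t$, the expected difference is at most $E\Xi$ in absolute value. This proves the first assertion.

For quadratic loss, $B_n$ is also the average over $t$ of the expected square of $\sum_{I_t}ke^{Z_k}/\sum_{I_t}e^{Z_k}$. This square is at most $\Xi$, and it tends to $\eta^2$ as both ends of $I_t$ recede. Dominated convergence gives $R=E\eta^2$. □
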